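# A SHARP OSCILLATION INEQUALITY FOR AN EXPLICIT VISCOSITY ALGORITHM FOR EQUILIBRIUM PROBLEM SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahebi and Ebrahimi proved strong convergence of a viscosity algorithm for a system of generalized equilibrium problems and a nonexpansive semigroup with a common solution in a Hilbert space. The algorithm uses $\gamma f$, where $f$ is a $\rho$-contraction, and a self-adjoint strongly positive operator with coefficient $\lambda>\gamma\rho$. Under weaker control conditions, we strengthen their theorem to an oscillation inequality. We construct checkpoints, depending only on the control sequences and the structural constants, such that the iterates oscillate by $\varepsilon$ or more on at most $C(M/\varepsilon)^q$ non-overlapping intervals with endpoints at checkpoints. Here $M$ is an a priori bound and
$$q=\frac{\pi}{\arccos(\gamma\rho/\lambda)}.$$
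This exponent is optimal for every value of $\gamma\rho/\lambda$ and every choice of checkpoints. The checkpoints cannot be omitted in general. They are unnecessary if the viscosity weights are $\alpha n^{-b}$, with $0<b<1$ and $\alpha$ small, and the other parameters are constant.

*2020 Mathematics Subject Classification.* 47H09, 47H20, 47J25.

*Key words and phrases.* Viscosity approximation, equilibrium problem system, nonexpansive semigroup, oscillation inequality, metastability.

## 1. Preliminaries

Throughout, $H$ is a real Hilbert space, $P_C$ is the metric projection onto a nonempty closed convex set $C$, and $F(T)$ is the fixed point set of a mapping $T$. A *nonexpansive semigroup* on $C$ is a family $S=\{T(h):h\ge0\}$ of nonexpansive self-mappings of $C$ with continuous orbits, $T(0)=I$ and $T(h+h')=T(h)T(h')$. We write $F(S)=\bigcap_hF(T(h))$.

A *$\rho$-contraction* is a $\rho$-Lipschitz mapping with $0\le\rho<1$. A mapping $\Psi$ is *$\mu$-inverse strongly monotone* if $\langle\Psi x-\Psi y,x-y\rangle\ge\mu\|\Psi x-\Psi y\|^2$ for all $x,y$. A bounded linear operator $A$ is *strongly positive with coefficient $\lambda>0$* if it is self-adjoint and $\langle Ax,x\rangle\ge\lambda\|x\|^2$. Self-adjointness is sometimes left implicit, but the estimate $\|I-tA\|\le1-t\lambda$ used in [15, 17] requires it.

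Moudafi [16] introduced the viscosity method, and Marino and Xu [15] studied it in the form
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n .$$
For a semigroup, Shimizu and Takahashi [18] considered
$$x_{n+1}=\alpha_nx+(1-\alpha_n)\frac1{t_n}\int_0^{t_n}T(h)x_n\,dh,\qquad t_n\to\infty .$$
Kamraksa and Wangkeeree [9] combined such means with a generalized equilibrium problem, whose solution set is
$$GEPS(F,\Psi)=\{x\in C:F(x,y)+\langle\Psi x,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
The usual conditions on $F:C\times C\to\mathbb R$ are:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Sahebi and Ebrahimi [17] treated a system of such problems. Their data, which we keep throughout, are:

- nonempty closed convex sets $C_1,C_2\subset H$ and a nonexpansive semigroup $S$ on $C_2$;
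- bifunctions $F_1,\dots,F_k$ on $C_1\times C_1$ satisfying (A1)–(A4);
- $\mu_i$-inverse strongly monotone mappings $\Psi_i:H\to H$, with $\mu=\min_i\mu_i$;
- a $\rho$-contraction $f:H\to H$, a strongly positive operator $A$ with coefficient $\lambda$, and $\gamma>0$ with $\gamma\rho<\lambda$.

It is assumed that $\Omega=F(S)\cap\bigcap_{i=1}^kGEPS(F_i,\Psi_i)$ is nonempty. Starting from $x_1\in H$, their algorithm determines $u_n^{(i)}\in C_1$ and $x_{n+1}$ by
$$\begin{cases}
F_i(u_n^{(i)},y)+\langle\Psi_ix_n,y-u_n^{(i)}\rangle+\frac1{r_n}\langle y-u_n^{(i)},u_n^{(i)}-x_n\rangle\ge0\quad(y\in C_1,\ 1\le i\le k),\\[2pt]
\omega_n=\frac1k\sum_{i=1}^ku_n^{(i)},\\[2pt]
x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\frac1{t_n}\int_0^{t_n}T(h)P_{C_2}\omega_n\,dh .
\end{cases}\tag{1.1}$$

**Theorem 1.1** ([17, Theorem 3.2]). *Let $\alpha_n,\beta_n\in[0,1]$, and suppose that*

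- (C1) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- (C2) *$0<\liminf\beta_n\le\limsup\beta_n<1$;*
- (C3) *$r_{n+1}-r_n\to0$ and $0<\inf r_n\le\sup r_n<2\mu$;*
- (C4) *$t_n\to\infty$ and $\sup|t_{n+1}-t_n|<\infty$.*

*Then $\{x_n\}$ converges strongly to the unique solution of*
$$\bar x\in\Omega,\qquad\langle(A-\gamma f)\bar x,\bar x-x\rangle\le0\quad(x\in\Omega).\tag{1.2}$$

This convergence has no rate that is uniform in the data (see Example 5.1). Norm rates are available under additional error bounds, as in [19]. Without such assumptions one can still ask *how many times* the sequence moves by $\varepsilon$.

For Cesàro means of a linear Hilbert space contraction, the square function inequality of Jones, Ostrovskii and Rosenblatt [8] gives $O(\varepsilon^{-2})$ such moves; see also [2]. For Browder's implicit path with a constant anchor, Kohlenbach [10] obtained the same exponent in the form of a *rate of metastability*. This is a bound, in terms of $\varepsilon$ and $g:\mathbb N\to\mathbb N$, for an index $n$ such that the oscillation on $[n,n+g(n)]$ is below $\varepsilon$. Kohlenbach and Safarik [12] compare these notions.

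For nonconstant contractions, the closest results we know are the rates of metastability of Körnlein [13], Kohlenbach and Pinto [11], and Dumitru and Leuştean [6]. To our knowledge, neither a polynomial bound on the number of oscillations nor a matching lower bound has been obtained in that case.

The problem solved here is to find the exact exponent for (1.1). Put
$$\kappa=\frac{\gamma\rho}{\lambda},\qquad\theta=\frac2\pi\arccos\kappa\in(0,1],\qquad q=\frac2\theta .$$
Thus $q=2,3,4,6$ for $\kappa=0,\frac12,\frac{\sqrt2}2,\frac{\sqrt3}2$, and $q\to\infty$ as $\gamma\rho\uparrow\lambda$.

Theorem 3.2 contains Theorem 1.1. It also shows that the squared oscillations on any $N$ non-overlapping intervals between explicit checkpoints have sum $O(N^{1-\theta})$, uniformly in the data. Consequently, only $O(\varepsilon^{-q})$ of these oscillations can reach $\varepsilon$. Section 4 removes the checkpoints for constant $r_n,t_n,\beta_n$ and $\alpha_n=\alpha n^{-b}$, $0<b<1$. Section 5 shows that $q$ is optimal and that checkpoints are needed in general.

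We also dispense with $r_{n+1}-r_n\to0$ and replace (C4) by $\inf t_n>0$. Qualitative relaxations of this kind are familiar [1, 19, 20]. What we claim as new is the oscillation inequality and its sharp exponent.

## 2. Preliminaries and Lemmas

Write
$$D=A-\gamma f,\qquad\eta=\lambda-\gamma\rho,\qquad L=\|A\|,\qquad\chi=L/\eta\ge1,\qquad Q(u,v)=\langle Du,v-u\rangle .$$
The mapping $D$ is $\eta$-strongly monotone and $2L$-Lipschitz.

**Lemma 2.1** ([5]). *Let $F$ satisfy (A1)–(A4) on $C_1$, and let $r>0$. For each $x\in H$ there is exactly one point $T_r^Fx=u\in C_1$ with $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C_1$. The mapping $T_r^F$ is firmly nonexpansive.*

Define
$$U_{i,r}=T_r^{F_i}(I-r\Psi_i),\qquad W_r=\frac1k\sum_{i=1}^kU_{i,r},\qquad G_{r,t}x=\frac1t\int_0^tT(h)P_{C_2}W_rx\,dh .$$
Then $u_n^{(i)}=U_{i,r_n}x_n$ and $F(U_{i,r})=GEPS(F_i,\Psi_i)$. Fix $0<r_*\le r^*<2\mu$ and $t_*>0$, and put $\nu=1-r^*/(2\mu)$. We use the residuals
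$$e_r(x)=\Big(\frac1k\sum_i\|x-U_{i,r}x\|^2\Big)^{1/2},\qquad d_t(x)=\max_{0\le h\le t}\|x-T(h)P_{C_2}x\|,\qquad R=e_{r_*}+d_{t_*}.$$
Note that $R(x)=0$ exactly when $x\in\Omega$.

**Lemma 2.2.** *Let $r_*\le r\le r^*$ and $t\ge t_*$. Then $G_{r,t}$ is nonexpansive, $F(G_{r,t})=\Omega$, and for $x\in H$ and $p\in\Omega$,*

(a) $\|x-G_{r,t}x\|\le\max\{r/r_*,\lceil t/t_*\rceil\}\,R(x)$;

(b) $R(x)^2\le36\nu^{-1}\langle x-G_{r,t}x,x-p\rangle$.

**Proof.** Let $U=U_{i,r}$, $w=\Psi_ix-\Psi_iy$ and $v=(x-Ux)-(y-Uy)$. Firm nonexpansiveness gives
$$\begin{aligned}\|Ux-Uy\|^2&\le\|x-y-rw\|^2-\|v-rw\|^2\\&\le\|x-y\|^2-2r\mu\|w\|^2+2r\|v\|\|w\|-\|v\|^2\le\|x-y\|^2-\nu\|v\|^2 .\end{aligned}\tag{2.1}$$
Hence $G_{r,t}$ is nonexpansive. It clearly fixes $\Omega$, and (b) will show that it has no other fixed points.

Put $v=x-U_{i,r_*}x$ and $v'=x-U_{i,r}x$. Test each of the two defining inequalities at the other solution, add them, and use (A2). This gives $\langle v-v',v/r_*-v'/r\rangle\le0$, and hence $(\|v\|-\|v'\|)(\|v\|/r_*-\|v'\|/r)\le0$. Therefore
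$$e_{r_*}\le e_r\le(r/r_*)e_{r_*}.\tag{2.2}$$

Let $x'=P_{C_2}x$, $y=P_{C_2}W_rx$ and $\psi(h)=\|x-T(h)x'\|$. Then $\|x'-y\|\le e_r(x)$. Since $\|x'-T(h)x'\|\le\psi(h)$, the semigroup law gives
$$|\psi(h)-\psi(h')|\le\psi(|h-h'|).\tag{2.3}$$
Thus $d_t\le\lceil t/t_*\rceil d_{t_*}$. Together with (2.2) and $\|x-G_{r,t}x\|\le d_t(x)+e_r(x)$, this proves (a).

For (b), let $J^2=\frac1t\int_0^t\|x-T(h)y\|^2dh$. By (2.1) and convexity, $\|T(h)y-p\|^2\le\|x-p\|^2-\nu e_r(x)^2$. Expanding $J^2$ about $p$, we obtain
$$J^2+\nu e_r(x)^2\le2\langle x-G_{r,t}x,x-p\rangle .$$
The root mean square of $\psi$ on $[0,t]$ is at most $J+e_r(x)$. Averaging $\psi(h)\le\psi(h')+\psi(|h-h'|)$ over $h'\in[0,t]$ gives $d_t(x)\le(1+\sqrt2)(J+e_r(x))$. Consequently,
$$R(x)^2\le\big((2+\sqrt2)e_r(x)+(1+\sqrt2)J\big)^2\le18\big(e_r(x)^2+J^2\big),$$
and (b) follows. ∎

In the next three lemmas, $p\in H$ and $M>0$ satisfy $\|Dp\|\le\eta M$, and $\mathcal B$ is the closed ball with centre $p$ and radius $M$. For $x,y\in\mathcal B$ we have
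$$\|Ay-\gamma f(x)\|\le(\eta+L+\gamma\rho)M\le2LM.\tag{2.4}$$

**Lemma 2.3.** *Let $G:H\to H$ be nonexpansive with $Gp=p$. Let $0\le\beta<1$ and $0\le2L\alpha\le1-\beta$, and put $\Phi=\alpha\gamma f+\beta I+((1-\beta)I-\alpha A)G$. Then $\Phi$ is $(1-\eta\alpha)$-Lipschitz, $\Phi(\mathcal B)\subset\mathcal B$, and*
$$\Phi v-v=-\alpha Dv-((1-\beta)I-\alpha A)(v-Gv)\qquad(v\in H).\tag{2.5}$$

**Proof.** Self-adjointness gives $\|(1-\beta)I-\alpha A\|\le1-\beta-\alpha\lambda$, and the Lipschitz bound follows. Identity (2.5) is a rearrangement. It yields $\|\Phi p-p\|\le\alpha\eta M$, so $\Phi(\mathcal B)\subset\mathcal B$. ∎

We need two facts about binomial series. For $0<a\le1$ and $|\zeta|\le1$,
$$(1-\zeta)^a=\sum_{m\ge1}c_m(a)(1-\zeta^m),\qquad c_m(a)\ge0,\quad\sum_mc_m(a)=1,\quad c_1(a)=a.\tag{2.6}$$
For $0\le a\le1$ and $N\ge1$, the coefficient of $\zeta^N$ in $(1-\zeta)^{-1-a}$ is
$$\prod_{m=1}^N\Big(1+\frac am\Big)\le2N^a,\tag{2.7}$$
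because $1+a/m\le(m/(m-1))^a$ for $m\ge2$. Integrals in $\zeta$ are taken with respect to normalized arc length on the unit circle.

The next lemma produces the exponent. For linear Galerkin problems on nested subspaces, Feischl [7] proved a bound of the form $N^{1-\delta}$ by means of LU factorizations. Our proof instead tests the inequalities against a convolution with a suitable sign pattern, in the spirit of the multipliers of Zames and Falb [21].

**Lemma 2.4.** *Let $N\ge1$ and $w_0,\dots,w_N\in\mathcal B$. Suppose that $Q(w_i,w_j)\ge0$ for $i<j$ and $Q(w_i,p)\ge0$ for all $i$. Then*
$$\frac\eta{2\pi}\sum_{i=1}^N\|w_i-w_{i-1}\|^2+\theta\sum_{i=1}^NQ(w_{i-1},w_i)\le2\eta M^2N^{1-\theta}.\tag{2.8}$$

**Proof.** Set $w_i=p$ for all other integers $i$. With $c_m=c_m(\theta)$, define
$$y_i=w_i-p,\qquad g_i=\gamma(f(w_i)-f(p)),\qquad Y_i=\sum_{m\ge1}c_m(y_i-y_{i+m}).$$
The hypotheses give
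$$\sum_{i=0}^N\langle Dw_i,Y_i\rangle=-\sum_{i=0}^N\sum_{m\ge1}c_mQ(w_i,w_{i+m})\le-\theta\sum_{i=1}^NQ(w_{i-1},w_i).$$
Now $Dw_i=Dp+Ay_i-g_i$, and $y_i=g_i=0$ outside $[0,N]$. Hence
$$\sum_{i\in\mathbb Z}\langle Ay_i-g_i,Y_i\rangle+\theta\sum_{i=1}^NQ(w_{i-1},w_i)\le\eta M\Big\|\sum_{i=0}^NY_i\Big\|.\tag{2.9}$$
We have $\sum_{i=0}^NY_i=\sum_{j=0}^N\Lambda_jy_j$, where $\Lambda_j=1-\sum_{m=1}^jc_m\ge0$ is the coefficient of $\zeta^j$ in $(1-\zeta)^{\theta-1}$. By (2.7), $\sum_{j=0}^N\Lambda_j\le2N^{1-\theta}$. So the right side of (2.9) is at most $2\eta M^2N^{1-\theta}$.

It remains to bound the first sum in (2.9) from below. In the complexification of $H$, put $\hat y(\zeta)=\sum_iy_i\zeta^{-i}$, and define $\hat g,\hat Y$ likewise. Then $\hat Y=\ell\hat y$, where $\ell(\zeta)=(1-\zeta)^\theta$. Since $A$ is self-adjoint and $\operatorname{Re}\ell\ge0$, Parseval's identity gives
$$\sum_i\langle Ay_i,Y_i\rangle=\int(\operatorname{Re}\ell)\langle A\hat y,\hat y\rangle\ge\lambda\int(\operatorname{Re}\ell)\|\hat y\|^2.\tag{2.10}$$

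Next, (2.6) gives
$$|\ell(\zeta)|=2^{\theta/2}(1-\operatorname{Re}\zeta)^{\theta/2}=2^{\theta/2}\sum_{n\ge1}c_n(\theta/2)\big(1-(\operatorname{Re}\zeta)^n\big).$$
By the binomial theorem, $(\operatorname{Re}\zeta)^n$ is a convex combination of the functions $\operatorname{Re}\zeta^m$, $m\ge0$. Also $1-\operatorname{Re}\zeta^m=\frac12|1-\zeta^m|^2$. Thus $|\ell(\zeta)|=\sum_{m\ge1}b_m|1-\zeta^m|^2$ with all $b_m\ge0$. This representation lets us use the Lipschitz condition on $f$:
$$\int|\ell|\,\|\hat g\|^2=\sum_mb_m\sum_i\|g_i-g_{i+m}\|^2\le(\gamma\rho)^2\int|\ell|\,\|\hat y\|^2 .$$
By the Cauchy–Schwarz inequality,
$$\sum_i\langle g_i,Y_i\rangle\le\gamma\rho\int|\ell|\,\|\hat y\|^2.\tag{2.11}$$

Let $\xi=|\arg\zeta|\in[0,\pi]$. Then $\operatorname{Re}\ell=|\ell|\cos(\theta(\pi-\xi)/2)$. The function $\cos(\theta(\pi-\xi)/2)-\kappa$ is concave on $[0,\pi]$. It vanishes at $0$, by the choice of $\theta$, and equals $1-\kappa$ at $\pi$. Since $|1-\zeta|\le\min\{\xi,2\}$, it follows that
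$$\lambda\operatorname{Re}\ell-\gamma\rho|\ell|\ge\eta|1-\zeta|^\theta\frac\xi\pi\ge\frac\eta{2\pi}|1-\zeta|^2 .$$
By (2.10), (2.11) and Parseval's identity, the first sum in (2.9) is at least $\frac\eta{2\pi}\sum_i\|y_i-y_{i-1}\|^2$. This proves (2.8). ∎

We apply this to an implicit path of Browder's type [3].

**Lemma 2.5.** *Let $G:H\to H$ be nonexpansive with $Gp=p$. For $s>0$, let $z_s$ be the unique solution of*
$$Dz_s+s(z_s-Gz_s)=0 .$$
*For $s\le s'$, put $E(s,s')=\|z_s-z_{s'}\|^2+\eta^{-1}Q(z_s,z_{s'})$. Then:*

(a) *$\langle Dz_s,z_s-v\rangle\le s\|v-Gv\|\,\|z_s-v\|$ for all $v\in H$;*

(b) *$z_s\in\mathcal B$ and $\|z_s-Gz_s\|\le2LM/s$;*

(c) *$\eta s\|z_s-z_{s'}\|^2\le(s'-s)Q(z_s,z_{s'})$ for $s<s'$;*

(d) *$\sum_{i=1}^NE(\sigma_{i-1},\sigma_i)\le4\pi\theta^{-1}M^2N^{1-\theta}$ whenever $0<\sigma_0\le\dots\le\sigma_N$, and every term is nonnegative;*

(e) *as $s\to\infty$, $z_s$ converges strongly to the unique solution of (1.2) with $F(G)$ in place of $\Omega$.*

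**Proof.** The operator $D+s(I-G)$ is Lipschitz and strongly monotone, so it has a unique zero. Monotonicity of $I-G$ gives (a).

Taking $v=p$ in (a), we get $Q(z_s,p)\ge0$. Hence $\eta\|z_s-p\|^2\le\|Dp\|\,\|z_s-p\|$, and (b) follows from this and (2.4).

Monotonicity of $I-G$ at $z_s$ and $z_{s'}$ gives $s'Q(z_s,z_{s'})\ge s\langle Dz_{s'},z_{s'}-z_s\rangle$. Subtracting $sQ(z_s,z_{s'})$ and using strong monotonicity proves (c). Lemma 2.4 now applies to $w_i=z_{\sigma_i}$ and gives (d).

If the path were not Cauchy at infinity, there would be $\varepsilon>0$ and infinitely many disjoint parameter intervals with increments at least $\varepsilon$. Then (d) would give $N\varepsilon^2=O(N^{1-\theta})$, which is false. The limit lies in $F(G)$ by (b) and solves the variational inequality by (a). Strong monotonicity gives uniqueness. ∎

The last lemma is a form of Chung's lemma [4].

**Lemma 2.6.** *Let $0<b<1$, $0<c\le1$ and $c',\sigma>0$. If $0\le u_n\le2$ and $u_{n+1}\le(1-cn^{-b})u_n+c'n^{-b-\sigma}$ for $n\ge1$, then $u_n\le Cn^{-\sigma}$, where $C$ depends only on $b,c,c',\sigma$.*

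**Proof.** Choose $n_1$ with $\sigma/n\le cn^{-b}/2$ for $n\ge n_1$, and put $C=\max\{2n_1^\sigma,2c'/c\}$. The bound holds for $n\le n_1$. If it holds at some $n\ge n_1$, then $u_{n+1}\le Cn^{-\sigma}(1-\sigma/n)\le C(n+1)^{-\sigma}$. ∎

## 3. Explicit viscosity iterative algorithm

We impose the following conditions:

- (H1) $\alpha_n\ge0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (H2) $\beta_*:=\inf_n\beta_n(1-\beta_n)>0$ and $2L\alpha_n\le1-\beta_n$;
- (H3) $0<r_*\le r_n\le r^*<2\mu$ and $t_n\ge t_*>0$.

Under (C1)–(C4), these hold after finitely many initial terms have been discarded. Put
$$c_*=\nu\beta_*/81,\qquad\Gamma_n=\max\{r_n/r_*,\lceil t_n/t_*\rceil\}.$$

The **checkpoints** $m_1<m_2<\cdots$ are constructed recursively. Start with $m_0=0$ and $s_1=L$. Given $m_{j-1}$ and $s_j$, choose integers $m_j>l_j>m_{j-1}$ such that
$$16s_j^2\alpha_n\le c_*\eta4^{-j}\quad(n\ge l_j),\qquad\eta\sum_{n=l_j}^{m_j-1}\alpha_n\ge j.\tag{3.1}$$
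Then put
$$s_{j+1}=s_j+4608\cdot4^j\,\frac L\nu\Big(\sum_{n<m_j}\Gamma_n\Big)^2.\tag{3.2}$$
Condition (H1) makes these choices possible. They involve only the control sequences, the bounds in (H3), and the numbers $L,\eta,\mu$. They do not otherwise depend on the space, the sets, the mappings or the starting point.

**Theorem 3.1.** *Assume that*

- *the data are as in Section 1, with $\Omega\ne\emptyset$;*
- *$\{x_n\}$ is generated by (1.1), and (H1)–(H3) hold;*
- *$p\in\Omega$ and $M>0$ satisfy $\|x_1-p\|\le M$ and $\|Dp\|\le\eta M$.*

*Let $z_s$ and $E$ be as in Lemma 2.5 for $G=G_{r_*,t_*}$, and put $\varrho_n=\|x_n-Gx_n\|$. Then:*

(i) *$\|x_n-p\|\le M$ for all $n$;*

(ii) *$\|x_{n+1}-p\|^2+c_*\varrho_{n+1}^2\le\|x_n-p\|^2+5LM^2\alpha_n$;*

(iii) *if $1\le j\le j'$ and $m_j\le n\le m_{j'}$, then*
$$\|x_n-z_{s_{j'+1}}\|^2\le8\chi^2E(s_j,s_{j'+1})+13\chi2^{-j}M^2 .$$

**Proof.** **(i)** Write $G_n=G_{r_n,t_n}$. Let $\Phi_n$ be the mapping of Lemma 2.3 for $G_n,\alpha_n,\beta_n$. Then $x_{n+1}=\Phi_nx_n$, and $\Phi_n$ preserves $\mathcal B$.

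**(ii)** Put $\Delta_n=\langle x_n-G_nx_n,x_n-p\rangle$ and $y_n=\beta_nx_n+(1-\beta_n)G_nx_n$. Since $\|G_nx_n-p\|\le\|x_n-p\|$, we have $\|x_n-G_nx_n\|^2\le2\Delta_n$. Hence
$$\|y_n-p\|^2\le\|x_n-p\|^2-2\beta_*\Delta_n .$$
By (2.4), $\|x_{n+1}-y_n\|\le2LM\alpha_n$. The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ therefore gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\beta_*\Delta_n+4LM^2\alpha_n.\tag{3.3}$$
By Lemma 2.2, $\varrho_n\le R(x_n)\le6\sqrt{\Delta_n/\nu}$. Thus
$$\varrho_{n+1}\le\varrho_n+2\|x_{n+1}-x_n\|\le9\sqrt{\Delta_n/\nu}+4LM\alpha_n .$$
Since $c_*\le1/324$ and $L\alpha_n\le1$, it follows that $c_*\varrho_{n+1}^2\le2\beta_*\Delta_n+LM^2\alpha_n$. Adding this to (3.3) proves (ii).

**(iii)** Abbreviate
$$s=s_j,\quad s'=s_{j'+1},\quad u=z_s,\quad v=z_{s'},\quad E=E(s,s'),\quad\tau=2^{-j},\quad a_n=\|x_n-v\|^2 .$$
The earlier point $u$ will control the infeasibility of the iterates. The later point $v$ will serve as an approximate fixed point of every step before $m_{j'}$.

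Decompose $x_{n+1}-v=(\Phi_nx_n-\Phi_nv)+(\Phi_nv-v)$. Lemma 2.3 gives
$$a_{n+1}\le(1-\eta\alpha_n)^2a_n+2\alpha_n\langle Dv,v-x_{n+1}\rangle+4M\|v-G_nv\|.$$
By Lemma 2.5(a) and Young's inequality,
$$\begin{aligned}
\langle Dv,v-x_{n+1}\rangle&=\langle Du,u-x_{n+1}\rangle+Q(u,v)+\langle Dv-Du,v-x_{n+1}\rangle\\
&\le2Ms\varrho_{n+1}+Q(u,v)+\frac{2L^2}\eta\|u-v\|^2+\frac\eta2a_{n+1}\\
&\le2Ms\varrho_{n+1}+2\eta\chi^2E+\frac\eta2a_{n+1}.
\end{aligned}$$
Substitute this, move $\eta\alpha_na_{n+1}$ to the left, and divide by $1-\eta\alpha_n\ge\frac12$. We obtain
$$a_{n+1}\le(1-\eta\alpha_n)a_n+8\eta\chi^2\alpha_nE+8Ms\alpha_n\varrho_{n+1}+8M\|v-G_nv\|.\tag{3.4}$$

For $n\ge l_j$, condition (3.1) gives
$$8Ms\alpha_n\varrho_{n+1}-\tau c_*\varrho_{n+1}^2\le\frac{16M^2s^2\alpha_n^2}{\tau c_*}\le\eta\alpha_n\tau M^2 .$$
Put $V_n=a_n+\tau\|x_n-p\|^2$, so that $V_n\le5M^2$. Add $\tau$ times (ii) to (3.4) and use (i). For $n\ge l_j$, this yields
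$$V_{n+1}\le(1-\eta\alpha_n)V_n+\eta\alpha_n\big(8\chi^2E+7\chi\tau M^2\big)+8M\|v-G_nv\|.\tag{3.5}$$

By Lemmas 2.2(b) and 2.5(b), $R(v)^2\le72LM^2/(\nu s')$. Lemma 2.2(a) and (3.2) then show that
$$8M\sum_{n<m_{j'}}\|v-G_nv\|\le M^2\Big(\frac{4608L}{\nu s'}\Big)^{1/2}\sum_{n<m_{j'}}\Gamma_n\le2^{-j'}M^2\le\tau M^2 .$$
Also, (3.1) gives $\prod_{n=l_j}^{m_j-1}(1-\eta\alpha_n)\le e^{-j}\le\tau$. Iterating (3.5) from $l_j$, we conclude that for $m_j\le n\le m_{j'}$,
$$a_n\le V_n\le5\tau M^2+8\chi^2E+7\chi\tau M^2+\tau M^2 .$$
Since $\chi\ge1$, this proves (iii). ∎

For an interval $J$ of integers, let $\operatorname{osc}(J)=\max_{n,n'\in J}\|x_n-x_{n'}\|$. Intervals are called *non-overlapping* if any two share at most an endpoint. A *checkpoint interval* is an interval $[m_j,m_{j'}]$ with $1\le j<j'$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the sequence $\{x_n\}$ converges strongly to the solution $\bar x$ of (1.2). Moreover, for every $N\ge1$ and all non-overlapping checkpoint intervals $J_1,\dots,J_N$,*
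$$\sum_{i=1}^N\operatorname{osc}(J_i)^2\le KM^2N^{1-\theta},\qquad K=\frac{900}{\theta}\Big(\frac{\|A\|}{\lambda-\gamma\rho}\Big)^2,\quad\theta=\frac2\pi\arccos\frac{\gamma\rho}\lambda .\tag{3.6}$$

**Proof.** We have $s_j\to\infty$ and $F(G)=\Omega$. Lemma 2.5(e) therefore gives $z_{s_j}\to\bar x$, and hence $E(s_j,s_{j+2})\to0$. Theorem 3.1(iii) with $j'=j+1$ shows that $x_n\to\bar x$.

Order the intervals as $J_i=[m_{j_i},m_{j_i'}]$, with $j_1<j_1'\le j_2<j_2'\le\cdots$. By Theorem 3.1(iii),
$$\operatorname{osc}(J_i)^2\le32\chi^2E(s_{j_i},s_{j_i'+1})+52\chi2^{-j_i}M^2 .$$
Since $j_i'+1\le j_{i+2}$, the parameter intervals $[s_{j_i},s_{j_i'+1}]$ with $i$ of a fixed parity do not overlap. Listed in order, their endpoints form a nondecreasing sequence with at most $N+1$ terms. Apply Lemma 2.5(d) to each parity, and use $\sum_i2^{-j_i}\le1$. We get
$$\sum_{i=1}^N\operatorname{osc}(J_i)^2\le256\pi\theta^{-1}\chi^2M^2N^{1-\theta}+52\chi M^2\le KM^2N^{1-\theta}.\qquad∎$$

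**Corollary 3.3.** *Under the same assumptions, let $\varepsilon>0$ and $N_\varepsilon=\big\lfloor(\sqrt K\,M/\varepsilon)^q\big\rfloor$.*

(a) *In any family of non-overlapping checkpoint intervals, at most $N_\varepsilon$ have oscillation $\ge\varepsilon$.*

(b) *Given $g:\mathbb N\to\mathbb N$, let $\tilde g(n)$ be the first checkpoint greater than $n+g(n)$. There is $n\le\tilde g^{(N_\varepsilon)}(m_1)$ with $\operatorname{osc}([n,n+g(n)])<\varepsilon$, where the superscript denotes iteration.*

**Proof.** If $N$ intervals have oscillation $\ge\varepsilon$, then (3.6) gives $N^\theta\le KM^2/\varepsilon^2$. This proves (a). For (b), apply (a) to the intervals $[\tilde g^{(i)}(m_1),\tilde g^{(i+1)}(m_1)]$, $0\le i\le N_\varepsilon$. ∎

**Remark 3.4.** Suppose that $\alpha_n=\alpha n^{-b}$ with $0<b\le1$, and that $t_n$ grows at most polynomially, as it does under (C4). The least choices in (3.1) then satisfy $\log m_{j+1}\le C(\log m_j+j)$. Thus one may take $m_j\le\exp(C_1^{\,j})$ for a constant $C_1$.

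## 4. Application

For a fixed nonexpansive mapping and power weights, the iterates follow the implicit path closely enough that checkpoints are unnecessary. The tracking argument is in the spirit of Lions [14].

**Theorem 4.1.** *Let $A,f,\gamma$ be as in Section 1, and let $G:H\to H$ be nonexpansive with $Gp=p$. Let $0\le\beta<1$, $0<b<1$ and $\alpha_n=\alpha n^{-b}$, where $0<2L\alpha\le1-\beta$. Define*
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta x_n+((1-\beta)I-\alpha_nA)Gx_n .$$
*Let $M>0$ satisfy $\|x_1-p\|\le M$ and $\|Dp\|\le\eta M$. Then $\{x_n\}$ converges strongly to the solution of (1.2) with $F(G)$ in place of $\Omega$. For all indices $n_0<n_1<\dots<n_N$,*
$$\sum_{i=1}^N\|x_{n_i}-x_{n_{i-1}}\|^2\le CM^2N^{1-\theta},\tag{4.1}$$
*where $C$ depends only on $\lambda,L,\gamma\rho,\alpha,b,\beta$.*

**Proof.** Below, $C$ denotes constants with the stated dependence. Write $x_{n+1}=\Phi_nx_n$, and put
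$$w_n=z_{(1-\beta)/\alpha_n},\qquad\delta_n=x_n-w_n,\qquad\sigma=\min\{b,1-b\}.$$
Both $x_n$ and $w_n$ lie in $\mathcal B$. Lemma 2.5(c) and (2.4) give
$$\|w_{n+1}-w_n\|\le2\chi M\big((1+1/n)^b-1\big)\le2\chi M/n .$$
By (2.5), $\Phi_nw_n-w_n=\alpha_nA(w_n-Gw_n)$. By Lemma 2.5(b), this vector has norm at most $CM\alpha_n^2$. Hence
$$\|\delta_{n+1}\|\le(1-\eta\alpha_n)\|\delta_n\|+CMn^{-b-\sigma}.$$
Moreover, $\Phi_{n+1}x_n-\Phi_nx_n=(\alpha_n-\alpha_{n+1})(AGx_n-\gamma f(x_n))$. Using (2.4) and $\alpha_{n+1}\ge\alpha_n/2$, we find
$$\|x_{n+2}-x_{n+1}\|\le(1-\eta\alpha_n/2)\|x_{n+1}-x_n\|+CMn^{-b-1}.$$
Lemma 2.6 applies to both recursions after division by $M$. It gives
$$\|\delta_n\|\le CMn^{-\sigma},\qquad\|\delta_{n+1}-\delta_n\|\le CM/n .$$
Convergence now follows from Lemma 2.5(e).

For $m<n$, we have both $\|\delta_n-\delta_m\|\le CMm^{-\sigma}$ and $\|\delta_n-\delta_m\|\le CM\min\{1,(n-m)/m\}$. Multiplying these bounds gives
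$$\|\delta_n-\delta_m\|^2\le CM^2m^{-1-\sigma}\min\{m,n-m\}\le CM^2\sum_{i=m}^{n-1}i^{-1-\sigma}.$$
Thus $\sum_i\|\delta_{n_i}-\delta_{n_{i-1}}\|^2\le CM^2$. Combining this with Lemma 2.5(d) for the points $w_{n_i}$ proves (4.1). ∎

With $\beta=0$, this covers the Marino–Xu iteration for these weights. Taking also $A=I$ and $\gamma=1$ gives the usual viscosity iteration, with $q=\pi/\arccos\rho$. The proof does not cover $b=1$, although Theorem 3.2 allows that case for (1.1).

**Corollary 4.2.** *Take the data of Section 1, with $p,M$ as in Theorem 3.1. In (1.1), let $r_n=r\in(0,2\mu)$ and $t_n=t>0$, and let $\beta_n=\beta$ and $\alpha_n$ be as in Theorem 4.1. Then $x_n\to\bar x$, and (4.1) holds. In particular, there are at most $C(M/\varepsilon)^q$ non-overlapping intervals $[m,n]$ with $\|x_n-x_m\|\ge\varepsilon$ in any one family. For every $q'>q$,*
$$\sup_{n_0<\dots<n_N}\Big(\sum_{i=1}^N\|x_{n_i}-x_{n_{i-1}}\|^{q'}\Big)^{1/q'}\le C_{q'}M .$$

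**Proof.** Apply Theorem 4.1 to $G_{r,t}$, using Lemma 2.2. Any $j$ non-overlapping intervals can be completed to a chain of at most $2j$ consecutive intervals. By (4.1), the $j$-th largest increment in any non-overlapping family is therefore at most $CMj^{-1/q}$. Both remaining assertions follow. ∎

## 5. Examples

The first example proves that the exponent is optimal.

**Example 5.1.** *Fix $k$, the numbers $\mu_i$, and $\lambda,\gamma,\rho$ with $\gamma\rho<\lambda$. Fix any control sequences satisfying (H1)–(H3) with $L=\lambda$, any infinite set $\mathcal N\subset\mathbb N$, and any $N\ge1$. There are data on an $N$-dimensional space, with*
$$C_1=C_2=H,\quad F_i=0,\quad T(h)=I,\quad A=\lambda I,\quad f\text{ affine},\quad\Psi_i\text{ linear},$$
*for which the assumptions of Theorem 3.1 hold with $M=\sqrt2\,N^{\theta/2}/(1-\kappa)$, and*
$$\|x_{n_i}-x_{n_{i-1}}\|\ge\tfrac12\qquad(1\le i\le N)$$
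*for some $n_0<\dots<n_N$ in $\mathcal N$.*

**Proof.** Let $\varphi(\zeta)=(1-\zeta)^{1-\theta}=\sum_{m\ge0}h_m\zeta^m$, and put $h_m=0$ for $m<0$. Let $\phi=(1-\theta)\pi/2$. Then $\sin\phi=\kappa$, and $|\arg\varphi|\le\phi$ on the unit circle.

For $x\in\mathbb R^N$, write $\hat x(\zeta)=\sum_{j=1}^Nx_j\zeta^{-j}$. Define an inner product on $H=\mathbb R^N$ and a linear operator $B$ by
$$\langle x,y\rangle=\int|\varphi|\,\hat x\,\overline{\hat y},\qquad\langle Bx,y\rangle=\cos\phi\int\varphi\,\hat x\,\overline{\hat y}.$$
Both forms are real, because $\varphi(\bar\zeta)=\overline{\varphi(\zeta)}$. The bound on the argument gives
$$\big|\,|\varphi|-\varphi\cos\phi\,\big|^2\le(1-\cos^2\phi)|\varphi|^2=\kappa^2|\varphi|^2 .$$
Consequently,
$$\|I-B\|\le\kappa,\qquad\|B\|\le\cos\phi,\qquad\langle Bx,x\rangle\ge\cos^2\phi\,\|x\|^2.\tag{5.1}$$

The coordinate vectors $v_1,\dots,v_N$ satisfy $\langle Bv_i,v_j\rangle=h_{i-j}\cos\phi$. In particular, this vanishes for $i<j$. Since $h_0=1$, (5.1) also gives $\|v_j\|\ge1$. Put
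$$K_i=\operatorname{span}\{v_j:j>i\},\qquad w_i=-\sum_{j>i}v_j\qquad(0\le i\le N).$$
The sum $\sum_{m=0}^{N-1}(N-m)h_m$ is the coefficient of $\zeta^{N-1}$ in $(1-\zeta)^{-1-\theta}$. Hence (2.7) and (5.1) give
$$\cos^2\phi\,\|w_0\|^2\le\langle Bw_0,w_0\rangle\le2N^\theta\cos\phi.\tag{5.2}$$

Define $f$ by $\gamma f(x)=\lambda x-\lambda B(x-w_0)$. By (5.1), $f$ is a $\rho$-contraction, and $Dx=\lambda B(x-w_0)$. The vector $Dw_i=\lambda B(v_1+\dots+v_i)$ is orthogonal to $K_i$. Thus $w_i$ solves (1.2) when $\Omega=K_i$.

Take $x_1=p=0$. By (5.1) and (5.2),
$$\|Dp\|\le\lambda\cos\phi\,\|w_0\|\le\lambda\sqrt2\,N^{\theta/2}=\eta M .$$

We now choose the forward operators. Let $\Pi_j$ be the orthogonal projection onto $K_j^\perp$, and put
$$\Psi^{(i)}=\sum_{j=1}^i\epsilon_j\Pi_j,\qquad0<\epsilon_j\le\big(N\max_l\mu_l\big)^{-1}.$$
This operator is self-adjoint and positive semidefinite, with kernel $K_i$. Its norm is at most $1/\max_l\mu_l$, so it is $\mu_l$-inverse strongly monotone for every $l$. Let $x_n^{(i)}$ be the iterates (1.1) with $\Psi_1=\dots=\Psi_k=\Psi^{(i)}$. Theorem 3.2 gives $x_n^{(i)}\to w_i$.

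Since $\Psi^{(0)}=0$, we can first choose $n_0\in\mathcal N$ with $\|x_{n_0}^{(0)}-w_0\|<\frac14$. Suppose that $\epsilon_1,\dots,\epsilon_i$ and $n_0<\dots<n_i$ have been chosen so that
$$\|x_{n_j}^{(i)}-w_j\|<\tfrac14\qquad(0\le j\le i).$$
Each iterate depends continuously on the forward operator. For sufficiently small $\epsilon_{i+1}>0$, these inequalities therefore also hold for $x^{(i+1)}$. Fix such an $\epsilon_{i+1}$, and choose $n_{i+1}>n_i$ in $\mathcal N$ with $\|x_{n_{i+1}}^{(i+1)}-w_{i+1}\|<\frac14$.

The sequence $x^{(N)}$ has the required property, since $\|w_i-w_{i-1}\|=\|v_i\|\ge1$. ∎

In this example,
$$\sum_{i=1}^N\|x_{n_i}-x_{n_{i-1}}\|^2\ge\frac{(1-\kappa)^2}8M^2N^{1-\theta},$$
and the number of jumps of size at least $\varepsilon=\frac12$ is
$$N=\Big(\frac{(1-\kappa)M}{2\sqrt2\,\varepsilon}\Big)^q .$$
Taking $\mathcal N$ to be any proposed set of checkpoints shows that the exponents in (3.6) and Corollary 3.3(a) cannot be improved. The example also applies to the parameters of Corollary 4.2 with $\beta>0$. In particular, the uniform bound on quadratic variation that holds there for a constant anchor fails as soon as $\gamma\rho>0$. Since $\mathcal N$ may begin arbitrarily late, it also follows that there is no uniform rate of convergence.

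The second example shows that checkpoints cannot be omitted under (C1)–(C4).

**Example 5.2.** Regard $H=\mathbb C$ as a real Hilbert space. Take
$$k=1,\quad C_1=C_2=H,\quad F_1=0,\quad T(h)=I,\quad A=I,\quad\gamma=1,\quad f\equiv1,\quad x_1=1,$$
with $r_n=\beta_n=\frac12$ and $t_n=n$. Fix $\alpha_n\in[0,\frac14]$ satisfying (C1) and vanishing on $[m,m+m^3]$ for infinitely many $m$.

For such an $m$, put $\delta=m^{-2}$ and $\Psi_1x=(1-e^{\mathrm i\delta})x$. This mapping is $\frac12$-inverse strongly monotone, $\Omega=\{0\}$, and we may take $M=1$. The recursion gives $|x_{n+1}-1|\le|x_n-1|+\delta$, so $|x_m-1|\le1/m$. During the next $m^3$ steps, each iterate is multiplied by
$$\frac{3+e^{\mathrm i\delta}}4=\exp\big(\mathrm i\delta/4+O(\delta^2)\big).$$
The iterates thus keep modulus $1+O(1/m)$ while turning, in steps of size $O(m^{-2})$, through a total angle $m/4+O(1/m)$. The number of successive jumps of size at least $1$ tends to infinity with $m$. Yet $M$, the control sequences and all structural constants remain fixed.
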